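# The price of the mean-field approximation to empirical Bayes posteriors in high-dimensional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse linear regression, the posterior built from the data-centered prior of Martin, Mess and Walker has prediction risk $O(s\log p)$ whatever the design. Its mean-field variational approximation is known to share this rate under an eigenvalue condition. We determine what happens without that condition. For every design, the worst-case variational risk over bounded sparse signals agrees, up to a logarithm, with that of a deterministic oracle in which each model pays a log-determinant penalty. We then evaluate this oracle for the overcomplete cosine design. For $s\le\sqrt n$, the worst-case risk is $s^{4/3}$ up to logarithmic factors, and the approximation can select about $s^{4/3}$ variables where the posterior selects $O(s)$.

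## 1 Introduction

Let $y\sim\mathsf N_n(f,I_n)$, where $f=X\beta^\star$, the $n\times p$ matrix $X$ is fixed, and $\beta^\star$ has at most $s$ non-zero entries. The error variance is taken as known and scaled to one. Recovering $\beta^\star$ requires conditions on $X$, but recovering $f$ does not. In particular, the empirical Bayes posterior of Martin et al. (2017) concentrates within squared distance $O(s\log p)$ of $f$, however collinear the predictors are; see also Belitser and Ghosal (2020). The reason is that its distribution for $X\beta$ depends on a model only through the span of that model's columns.

This posterior is expensive to compute, so Yang and Martin (2020) proposed a mean-field approximation of the kind used by Carbonetto and Stephens (2012). They showed that it retains the prediction rate and the effective dimension of the posterior, provided that the normalized Gram matrix of the true variables has smallest eigenvalue at least of order $s/p$. Guarantees for other priors also come with conditions. Ray and Szabó (2022) assume compatibility, Huang et al. (2026) assume a sparse singular value bound, and Li et al. (2026) assume bounded coefficients. These are all upper bounds, as are the general rate theorems of Alquier and Ridgway (2020) and Zhang and Gao (2020). In the other direction, factorized approximations are known to bias hyperparameter estimates and to underfit (Turner and Sahani 2011; Harvey et al. 2026), but those results do not give rates.

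The empirical prior thus raises a question of its own. Its posterior is indifferent to how a subspace is parametrized, whereas a product approximation is not. *What is the prediction rate of the approximation when the eigenvalue condition is removed?*

In this paper we answer the question in two steps. For an arbitrary design, we identify a deterministic quantity that bounds the variational risk from above and from below. We then compute its worst-case order for the overcomplete discrete cosine design, and find that the approximation changes the rate from $s$ to $s^{4/3}$, ignoring logarithms. To our knowledge, this is the first polynomial separation, with matching exponents, between a rate-optimal sparse linear regression posterior and its optimal mean-field approximation.

Section 2 treats arbitrary designs and Section 3 the cosine design. Section 4 discusses the scope of the results. The proofs are in four appendices.

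## 2 Arbitrary designs

### 2.1 The empirical Bayes posterior

Let the columns $x_j$ of $X$ be non-zero. A *configuration* is a set $S$ of indices whose columns are linearly independent. Write $P_S$ for the projection onto their span and $\hat\beta_S$ for the least squares estimator. The empirical prior is
$$
\pi(S)\propto\tbinom p{|S|}^{-1}(cp^a)^{-|S|},\qquad \beta_S\mid S\sim\mathsf N\bigl(\hat\beta_S,\gamma^{-1}(X_S^\top X_S)^{-1}\bigr),
$$
with $a,c,\gamma>0$. When every $n$ columns are independent, this is the prior in Yang and Martin (2020). It is combined with the likelihood raised to a power $\alpha\in(0,1)$. Putting $\kappa=\alpha+\gamma$ and
$$
w(S)=\tbinom p{|S|}^{-1}(cp^a)^{-|S|}(\gamma/\kappa)^{|S|/2},
$$
the resulting posterior is
$$
\pi^n(S)\propto w(S)e^{-\alpha\|y-P_Sy\|^2/2},\qquad \beta_S\mid S\sim\mathsf N\bigl(\hat\beta_S,\kappa^{-1}(X_S^\top X_S)^{-1}\bigr).
$$

Throughout, constants $C$ and those implicit in $\lesssim$ depend at most on $(\alpha,\gamma,a,c)$, and $p$ exceeds such a constant. For every design and every $s$-sparse signal $f$, with $s\ge1$,
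$$
\mathsf E_f\,\mathsf E_{\pi^n}\{\|X\beta-f\|^2+|S|\log p\}\lesssim s\log p. \tag{1}
$$
This is our benchmark. It is a version of the known results cited above, and Appendix C yields it in this form.

### 2.2 Variational approximation

The approximation $q^n$ is a measurable choice of minimizer of $\mathrm{KL}(q\,\|\,\pi^n)$ over
$$
q=\bigotimes_j\{\phi_j\mathsf N(\mu_j,\tau_j^2)+(1-\phi_j)\delta_0\}.
$$
Let $q(S)$ be the induced distribution of the support, and let $\mathsf E_S$ denote expectation under it. Define
$$
D(S)=\log\frac{\prod_{j\in S}\|x_j\|^2}{\det(X_S^\top X_S)},\qquad D(\varnothing)=0.
$$
By Hadamard's inequality $D(S)\ge0$, with equality for orthogonal columns.

**Proposition 1.** *A minimizer exists, and it has $\tau_j^2=(\kappa\|x_j\|^2)^{-1}$ whenever $\phi_j>0$. With these variances, $\mathrm{KL}(q\,\|\,\pi^n)$ equals, up to a term not depending on $q$,*
$$
F_y(\phi,\mu)=\mathsf E_S\Bigl\{\log\frac{q(S)}{w(S)}+\frac{D(S)}2+\frac\alpha2\|y-X_S\mu_S\|^2+\frac\gamma2\|P_S(y-X_S\mu_S)\|^2\Bigr\}. \tag{2}
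$$
*The value is $+\infty$ if $q$ charges a set that is not a configuration.*

That $D(S)/2$ is the cost of approximating a Gaussian by a product is classical. It appears in the proofs of Yang and Martin (2020), and Li et al. (2026) point out that it distorts the weights of supports. Here it has the effect of a dilution prior (George 2010) that the user did not choose. Our concern is its effect on the risk.

### 2.3 Upper and lower risk bounds

For any $f\in\mathbb R^n$, define the variational risk and the oracle
$$
\mathcal R(f)=\mathsf E_f\,\mathsf E_{q^n}\|X\beta-f\|^2,\qquad J(f)=\min_T\{\|f-P_Tf\|^2+|T|\log p+D(T)\},
$$
where $T$ ranges over configurations. A large approximation cost at a single $f$ need not cause a large error there, because a strong signal may simply force the approximation to pay it. The second part of our first result shows that the cost must then appear as error at a weaker multiple of the same signal.

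**Theorem 1.** *For every design and every $f\in\mathbb R^n$,*
$$
\mathsf E_f\,\mathsf E_{q^n}\{\|X\beta-f\|^2+|S|\log p+D(S)\}\lesssim1+J(f). \tag{3}
$$
*Conversely, for every integer $K\ge1$,*
$$
J(f)\lesssim1+4^{-K}\|f\|^2+\sum_{k=1}^K\mathcal R(2^{-k}f). \tag{4}
$$

Consider the sparse signals with bounded signal-to-noise ratio,
$$
\mathcal F_s=\{X\beta:\ \beta\text{ has at most $s$ non-zero entries},\ \|X\beta\|^2\le n\}.
$$
Taking $K\asymp\log(en)$ gives, for every design,
$$
\frac{\sup_{\mathcal F_s}J}{\log(en)}\ \lesssim\ 1+\sup_{\mathcal F_s}\mathcal R\ \lesssim\ 1+\sup_{\mathcal F_s}J.
$$
The proof of (3) is a standard PAC-Bayesian argument (e.g., Dalalyan and Tsybakov 2008). The converse (4) is in the spirit of the relation between mutual information and estimation error in Guo et al. (2005). We prove it by coupling the noise at two signal strengths.

The next result settles what can be guaranteed in terms of an eigenvalue alone.

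**Theorem 2.** *Let $\beta^\star$ have $s\ge1$ non-zero entries. Let $\lambda$ be the smallest eigenvalue of the Gram matrix of the corresponding unit-normalized columns, and let $M=\max_j\|x_j\||\beta_j^\star|$. Then*
$$
\mathcal R(X\beta^\star)\lesssim s\log p+s\min\{\log(1/\lambda),\ \log(1+M)\}.
$$
*Conversely, for every even $s\le n=p$ and every $0<\lambda\le1/p$, there are a non-singular design and a vector $\beta^\star$ with these values of $s$ and $\lambda$, and with $M\le1/\lambda$, such that $\mathcal R(X\beta^\star)\gtrsim s\log(p/\lambda)$.*

Thus $\lambda\ge p^{-O(1)}$ is exactly the eigenvalue condition under which the rate $s\log p$ holds uniformly. For a particular design, however, Theorem 2 can be very loose. The approximation may abandon the true variables for a larger but better conditioned set, as happens in the next section.

## 3 Special case: overcomplete cosine design

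### 3.1 Prediction rate and effective dimension

Let $p\ge2n$ and
$$
x_{ij}=\cos\{\pi j(i-\tfrac12)/p\},\qquad i=1,\dots,n,\quad j=0,\dots,p-1. \tag{5}
$$
This is the discrete cosine basis with its frequency grid refined by the factor $p/n$. The function $\cos\{(i-\frac12)\omega\}/\cos(\omega/2)$ is a polynomial of degree $i-1$ in $\cos\omega$. Hence the first $k$ rows of any $k\le n$ columns form a non-singular matrix, and every set of at most $n$ columns is a configuration. By (1), the exact posterior has risk $O(s\log p)$ and expected model size $O(s)$.

**Theorem 3.** *There is a constant $s_0$ such that, for the design (5) and $s_0\le s\le\sqrt n$,*
$$
s^{4/3}\ \lesssim\ \sup_{f\in\mathcal F_s}\mathcal R(f)\ \lesssim\ s^{4/3}\log^3p.
$$
*Moreover, for every $0<b\le s^{4/3}$ there is an $f\in\mathcal F_s$ with*
$$
\mathsf E_f\,q^n(\|X\beta-f\|^2\le b/4)\lesssim(1+b)\,s^{-4/3}.
$$

The last statement shows that the lower bound is not caused by rare events. As $s\to\infty$, a ball of squared radius $o(s^{4/3})$ around the truth can receive vanishing mass.

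Since (2) contains an extra penalty, one might expect the approximation to select fewer variables than the posterior. It can select polynomially more.

**Theorem 4.** *Fix $A\ge2$, and let $n\to\infty$ with $2n\le p\le n^A$ and $n^{1/A}\le s\le\sqrt n$. For the design (5), $\sup_{f\in\mathcal F_s}\mathsf E_f\mathsf E_{q^n}|S|\lesssim s^{4/3}\log^2p$, and there are $f\in\mathcal F_s$ such that*
$$
\mathsf E_f\,q^n\bigl(|S|\le s^{4/3}/\log^3p\bigr)\to0.
$$

### 3.2 The source of the exponent

Both theorems rest on a deterministic trade-off between the size of a model and its determinant. The first $s$ columns span a spike of width about $n/s^2$ at the end of the sample. Reproducing that spike with $k$ columns forces $D$ to be at least about $(s^2/k)^2$, and $k+(s^2/k)^2$ is smallest at $k\asymp s^{4/3}$.

**Proposition 2.** *For $s_0\le s\le\sqrt n$, the span of the first $s$ columns of (5) contains a unit vector $u$ with the following property. If $s\le K\le s^{4/3}$, $|T|\log p\le K$ and $\|u-P_Tu\|\le\frac12$, then*
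$$
D(T)+5|T|\log p\gtrsim s^4/K^2.
$$

No other sparse signal is substantially worse, however its frequencies are clustered.

**Proposition 3.** *For the design (5), every $s\ge1$ and every $f\in\mathcal F_s$, we have $J(f)\lesssim s^{4/3}\log^3p$.*

Inequalities for sparse exponential sums without a frequency gap have been developed by Chen et al. (2016), Erdélyi (2017) and Zhang (2026). They bound the size of such a sum at or beyond the end of the observation window in terms of its number of frequencies. Proposition 2 must also account for the determinant. For this we prove that a moving average of order $m$, with all its roots on the unit circle, has lag-$h$ partial autocorrelation $O(m\log(em)/h)$, uniformly in the roots (Lemma 3). For fixed roots, large-lag asymptotics are known (Burnol 2002; Martínez-Finkelshtein et al. 2006). We need uniformity because the optimizer chooses the frequencies.

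## 4 Conclusion

The design-free optimality of the empirical Bayes posterior does not survive the mean-field approximation. What replaces it is the oracle $J$, whose worst-case exponent is $4/3$ for the cosine design.

The results have limits. They concern the global variational optimum with known variance. They do not cover the algorithm in Yang and Martin (2020), which optimizes a surrogate for (2). The unfavorable signals have moderate norm, but Theorem 2 shows that their coefficients must be larger than any fixed power of $p$. The exact posterior is unaffected by this. Finally, we have not determined the power of the logarithm in Theorem 3, or the rate for $s>\sqrt n$.

## A Derivation of the objective

*Proof of Proposition 1.* Put $t_j=\kappa\|x_j\|^2\tau_j^2$. Given $S$, the divergence between the two Gaussian distributions of $\beta_S$ is
$$
\tfrac12\sum_{j\in S}(t_j-1-\log t_j)+\tfrac12D(S)+\tfrac\kappa2\|X_S\mu_S-P_Sy\|^2.
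$$
The choice $t_j=1$ minimizes this for all $S$ at once. The chain rule for divergence and Pythagoras' theorem then give (2).

For existence, take a minimizing sequence along which $\phi$ converges, and let $T$ be the support of the limit. Then $q(T)$ is eventually bounded away from zero. Hence $T$ is a configuration and $\mu_T$ is bounded, so we may assume that $\mu_T$ converges. The terms of (2) with $S\subseteq T$ converge, and the others have non-negative lower limit. The limit is therefore a minimizer. ∎

Allowing non-Gaussian slabs would change nothing. The divergence depends on a slab only through its mean, variance and entropy, and the Gaussian maximizes the entropy. So $q^n$ is optimal among all product measures.

## B Background theory

We use the following classical facts. Integrals over the unit circle are with respect to normalized arc length.

*Orthogonal polynomials* (Simon 2005, Chapters 1–2). Let $v\not\equiv0$ be a non-negative even trigonometric polynomial. Let $\Phi_h$ be its monic orthogonal polynomials on the unit circle, which have real coefficients. Put $\Phi_h^*(z)=z^h\Phi_h(1/z)$, $\rho_h=\Phi_h(0)$ and $e_h=\int|\Phi_h|^2v$. Then $|\rho_h|<1$ for $h\ge1$, and
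$$
\Phi_{h+1}=z\Phi_h+\rho_{h+1}\Phi_h^*,\qquad \Phi_{h+1}^*=\Phi_h^*+\rho_{h+1}z\Phi_h,\qquad e_{h+1}=(1-\rho_{h+1}^2)e_h. \tag{6}
$$
On the closed unit disc, $\Phi_h^*$ has no zeros and $|\Phi_h/\Phi_h^*|\le1$. Szegő's theorem states that $e_h\to\exp\int\log v$.

*Bernstein's inequalities.* A polynomial of degree at most $L$ that is bounded by one on the unit circle is bounded by $\max(1,|z|)^L$ everywhere. Its derivative is bounded by $L$ on the unit disc.

*Koksma's inequality* (Kuipers and Niederreiter 1974, Chapter 2). Suppose that every arc of normalized length $t$ contains $|Z|t+O(1)$ points of a finite set $Z$. Then $|\sum_{\xi\in Z}h(\xi)-|Z|\int h|$ is at most a constant times the total variation of $h$.

We also need a version of Cartan's covering lemma, due to Macintyre and Fuchs (1940). We include the short proof.

**Lemma 1.** *Given $\zeta_1,\dots,\zeta_m\in\mathbb C$ and $\Lambda>0$, there are disjoint closed discs, with radii summing to at most $3m\log(em)/\Lambda$, whose interiors cover $\{z:\sum_j|z-\zeta_j|^{-1}>\Lambda\}$. Each disc has some $\zeta_j$ in its interior.*

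*Proof.* Put $\epsilon=\log(em)/\Lambda$. Call a closed disc of radius $k\epsilon$, $1\le k\le m$, *crowded* if it contains at least $k$ of the points. If $z$ is not the center of a crowded disc, its $k$th nearest point is farther than $k\epsilon$, so the sum is at most $\Lambda$.

Choose disjoint crowded discs greedily, largest first. Their radii sum to at most $m\epsilon$. Every crowded disc meets a chosen disc at least as large, so its center is interior to the threefold dilation of that disc. Take these dilations, and repeatedly replace two intersecting discs by one that contains both and has radius at most the sum of theirs. ∎

## C Proofs from Section 2.3

*Proof of Theorem 1.* Write $y=f+\varepsilon$, let $(\phi,\mu)$ minimize $F_y$, and put $u_S=f-X_S\mu_S$. Here $\mathsf E$ includes the expectation over $S$. Proposition 1 gives
$$
\mathcal R(f)=\mathsf E\{\|u_S\|^2+|S|/\kappa\}. \tag{7}
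$$
Define $\Gamma(f)=\mathsf E\min F_{f+\varepsilon}-\alpha n/2$. Taking $q(T)=1$ and $\mu_T=\hat\beta_T$ shows that
$$
\Gamma(f)\le\min_T\bigl\{-\log w(T)+\tfrac12D(T)+\tfrac\alpha2\|f-P_Tf\|^2\bigr\}\le CJ(f). \tag{8}
$$

For a lower bound, let $\chi_S$ be the squared norm of the projection of $\varepsilon$ onto the span of $f$ and $X_S$. This span contains $u_S$. With $b=(1+\alpha)/2$,
$$
\tfrac\alpha2\bigl(\|u_S+\varepsilon\|^2-\|\varepsilon\|^2\bigr)\ge\tfrac\alpha2(1-\alpha/b)\|u_S\|^2-\tfrac b2\chi_S.
$$
Put $v(S)=w(S)p^{a|S|/2}e^{b\chi_S/2}$. Two applications of Jensen's inequality give
$$
\mathsf E\log\frac{q(S)}{v(S)}\ge-\log\sum_T\mathsf E\,v(T)\ge-\log\sum_{k\ge0}(cp^{a/2})^{-k}(1-b)^{-(k+1)/2}\ge-C.
$$
Dropping the last term of (2), we obtain
$$
\Gamma(f)+C\gtrsim\mathsf E\{\|u_S\|^2+|S|\log p+D(S)\}\ge J(f). \tag{9}
$$
Now (7)–(9) prove (3).

To prove (4), let $\xi$ be an independent copy of $\varepsilon$, and put $\varepsilon'=\frac12\varepsilon+\frac{\sqrt3}2\xi$. This vector is standard normal. Use $(\phi,2\mu)$ as a competitor for the data $2f+\varepsilon'$. The first two terms of (2) do not change. The last two form the quadratic form of $\frac12A_S$, where $A_S=\alpha I+\gamma P_S$, and its argument changes from $u_S+\varepsilon$ to $2u_S+\varepsilon'$. The cross term between $u_S$ and $\varepsilon$ is the same in both cases. After averaging over $\xi$, the change is
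$$
\tfrac32u_S^\top A_Su_S+\tfrac38(\operatorname{tr}A_S-\varepsilon^\top A_S\varepsilon)\le\tfrac32\kappa\|u_S\|^2+\tfrac38\gamma|S|+\tfrac38\alpha(n-\|\varepsilon\|^2).
$$
The last term has mean zero, so (7) gives $\Gamma(2f)-\Gamma(f)\le C\mathcal R(f)$. Apply this to $2^{-k}f$ and sum over $k=1,\dots,K$. By (8), $\Gamma(2^{-K}f)\le C4^{-K}\|f\|^2$. Together with (9), this proves (4). ∎

The distribution $\pi^n(S)$ minimizes $\mathsf E_S\{\log(q(S)/w(S))+\frac\alpha2\|y-P_Sy\|^2\}$ over all mass functions. Repeating (7)–(9) with $u_S=f-P_Sy$, and with $D$ omitted, gives (1).

**Lemma 2.** *Let $T_0$ be a configuration and let $\beta$ be supported on $T_0\cup T_1$. There is a configuration $T\subseteq T_0\cup T_1$ with $\|(I-P_T)X\beta\|\le1$ and*
$$
D(T)\le D(T_0)+2\sum_{j\in T_1}\log_+\bigl(|T_1|\,\|x_j\|\,|\beta_j|\bigr).
$$

*Proof.* Start from $T_0$ and inspect the indices of $T_1$ in turn. Let $d_j$ be the distance from $x_j$ to the current span, and add $j$ if $|\beta_j|d_j>1/|T_1|$. An added index increases $D$ by $2\log(\|x_j\|/d_j)$. An omitted index contributes at most $1/|T_1|$ to the final distance. ∎

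*Proof of Theorem 2.* For the upper bound, use (3). If $\lambda>0$, the true support has $D\le s\log(1/\lambda)$. Alternatively, Lemma 2 with $T_0=\varnothing$ gives a subset of it with $D\le2s\log_+(sM)$ and approximation error at most one.

For the lower bound, take unit columns that are mutually orthogonal, except that $x_{2i-1}^\top x_{2i}=1-\lambda$ for $i\le s/2$. Put $b=\log(p/\lambda)$ and
$$
f=\{b/(2\lambda)\}^{1/2}\sum_{i\le s/2}(x_{2i}-x_{2i-1}).
$$
Then $\|f\|^2=sb/2$, and the coefficients are at most $1/\lambda$ in modulus. The criterion defining $J$ is additive over the pairs. A pair contributes $b$ if neither column is used, at least $b(1-\lambda/2)$ if one is used, and at least $2\log p-\log(2\lambda)\ge b$ if both are used. Hence $J(f)\ge\|f\|^2/2$. Taking $K$ to be a large constant in (4) shows that $\mathcal R(2^{-k}f)\gtrsim sb$ for some $k\le K$. ∎

## D Proofs from Section 3

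### D.1 Partial autocorrelations

**Lemma 3.** *Let $Q$ be a real monic polynomial of degree $m\ge1$ with all its zeros on the unit circle. For the weight $|Q|^2$ and every $h\ge1$,*
$$
|\rho_h|\le\frac{150\,m\log(em)}{h+m}.
$$

*Proof.* On the circle, $|Q|^2=\pm z^{-m}Q^2$. Orthogonality therefore says that the coefficients of $z^m,\dots,z^{m+h-1}$ in $Q^2\Phi_h$ vanish. So
$$
Q^2\Phi_h=V_h+z^{h+m}U_h,\qquad Q^2\Phi_h^*=U_h^*+z^{h+m+1}V_h^*, \tag{10}
$$
where $U_h$ is monic of degree $m$, $\deg V_h<m$, $U_h^*(z)=z^mU_h(1/z)$ and $V_h^*(z)=z^{m-1}V_h(1/z)$.

Multiply (6) by $Q^2$ and compare the terms of degree above $h+m$. This gives
$$
U_{h+1}=U_h+\rho_{h+1}V_h^*,\qquad zV_{h+1}^*=V_h^*+\rho_{h+1}U_h,
$$
and consequently
$$
|U_{h+1}|^2-|z|^2|V_{h+1}^*|^2=(1-\rho_{h+1}^2)(|U_h|^2-|V_h^*|^2).
$$
Thus, for $|z|\le1$, the sequence $(|U_h|^2-|V_h^*|^2)/e_h$ is non-increasing.

By Szegő's theorem, $e_h\to1$. Since $Q\Phi_h$ is monic with squared norm $e_h$, we have $Q\Phi_h-z^{h+m}\to0$ in $L^2$. By (10), $U_h\to Q$ and $V_h\to0$. It follows that
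$$
|U_h|^2-|V_h^*|^2\ge e_h|Q|^2,\qquad|z|\le1. \tag{11}
$$

Fix $h$, drop it from the notation, and put $\ell=h+m$. We may assume that $150m\log(em)<\ell$. By (11), $U$ has no zeros in the open disc. Hence
$$
U^*(z)=U(0)\prod_{j=1}^m(z-\zeta_j),\qquad U(z)=U(0)\prod_{j=1}^m(1-\bar\zeta_jz),\qquad|\zeta_j|\le1.
$$
Let $H=V/U^*$ and $\Theta=\Phi/\Phi^*$. Applying (11) at $1/z$ gives $|H(z)|\le1/|z|$ for $|z|\ge1$, away from the $\zeta_j$.

For $|z|\le1$, (10) gives $H-\Theta=z^\ell(z\Theta V^*-U)/U^*$. We have $|V^*|\le|U|$, $|1-\bar\zeta z|\le|z-\zeta|+1-|z|^2$ and $|z|\le e^{-(1-|z|^2)/2}$. Therefore
$$
|H-\Theta|\le2|z|^\ell\Bigl|\frac U{U^*}\Bigr|\le2\exp\Bigl\{-(1-|z|^2)\Bigl(\frac\ell2-\sum_j\frac1{|z-\zeta_j|}\Bigr)\Bigr\}. \tag{12}
$$

Apply Lemma 1 with $\Lambda=\ell/4$. The radii sum to $\tau\le12m\log(em)/\ell<1/8$, and $|H|\le3$ on the boundaries of the discs. Some circle $|z|=r\in[\frac14,\frac12]$ misses all the discs. By (12) and $\Theta(0)=\rho_h$,
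$$
\Bigl|\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{H(z)}z\,dz-\rho_h\Bigr|\le2e^{-3\ell/16}\le\frac4\ell.
$$
Since $H(z)/z=O(|z|^{-2})$ at infinity, the integral equals minus the sum of the corresponding integrals around the discs outside this circle. There $|H(z)/z|\le12$. So $|\rho_h|\le12\tau+4/\ell$, which proves the claim. ∎

### D.2 Proof of Proposition 2

*The spike.* Put $\omega=\pi/p$, $t_i=i-\frac12$ and
$$
v_i=1-\frac{\sin^2(\omega t_i/2)}{\sin^2(\omega t_n/2)}\in[0,1].
$$
This is an affine function of $\cos\omega t_i$. Since $\omega t_n\le\pi/2$, the identity $\sin^2A-\sin^2B=\sin(A-B)\sin(A+B)$ gives $v_i\asymp(n-i)/n$.

Let $P$ be the Fejér polynomial of degree $s-1$, defined by $P(\sin^2\vartheta)=\{\sin(s\vartheta)/(s\sin\vartheta)\}^2$. Then $P(v)\ge4/\pi^2$ for $0\le v\le s^{-2}$, and $0\le P(v)\le1/(s^2v)$ on $(0,1]$. Hence, for $d\ge1$,
$$
\sum_{i\le n}P(v_i)^2\gtrsim n/s^2,\qquad\sum_{i\le n-d}P(v_i)^2\lesssim(n/s^2)^2/d.
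$$
Let $u$ be the normalization of $(P(v_i))_{i\le n}$. It lies in the span of the first $s$ columns. For $d=\lceil C_1n/s^2\rceil$, with $C_1$ large, its first $n-d$ coordinates have norm at most $\frac14$. Also $d\le2C_1n/s^2\le n/4$ when $s_0$ is large.

*A large determinant increment.* Let $T$ be as in the statement, and put $k=|T|\le n^{2/3}$. Extend (5) to all rows $i\ge1$. Let $G_N$ be the Gram matrix of the first $N$ rows of $X_T$, and put
$$
\delta_N=\log(\det G_N/\det G_{N-1}),\qquad N>n-d.
$$
The vector $P_Tu$ has squared norm at least $\frac34$, and its first $n-d$ coordinates have norm at most $\frac34$. So $G_n^{-1}G_{n-d}$ has an eigenvalue at most $\frac34$, and all its eigenvalues are at most one. It follows that
$$
\delta_{N_0}\ge\frac{\log(4/3)}d\ge\frac{s^2}{8C_1n}\quad\text{for some }N_0\in(n-d,n]. \tag{13}
$$

*The increments vary slowly.* Let $Q$ be the monic polynomial whose simple zeros are the points $e^{\pm\mathrm i\pi j/p}$, $j\in T$. Its degree is $m\le2k$. By the matrix determinant lemma, $e^{-\delta_N}$ is the squared distance from the last coordinate vector of $\mathbb R^N$ to the span of the $k$ columns.

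Reflect vectors evenly onto the half-integers $|t|<N$, and identify position $t$ with the monomial $z^{t+N-1/2}$. Adjoining the sines at the same frequencies does not change the distance from an even vector. The orthogonal complement of these sines and cosines consists of the multiples of $Q$ of degree below $2N$. Let $\Pi$ be the projection onto that complement. It commutes with the reflection.

With $h=2N-1-m$, the polynomials $Q\Phi_0,\dots,Q\Phi_h$ are an orthogonal basis of the complement. So $\Pi z^{2N-1}=Q\Phi_h/e_h$, and
$$
e^{-\delta_N}=\tfrac12\|\Pi(1+z^{2N-1})\|^2=\{1+Q(0)\rho_h\}/e_h,\qquad|Q(0)|=1.
$$
Whenever $h+m\ge n$, Lemma 3 gives $|\rho_h|\le\eta:=600K/n\le\frac12$. The last formula in (6) now yields
$$
|\delta_N-\delta_{N'}|\le4\eta+4\eta^2|N-N'|,\qquad N,N'>n-d. \tag{14}
$$

*Conclusion.* Take $M=\lfloor\epsilon ns^2/K^2\rfloor\le n$, with $\epsilon$ a small constant. Since $K\le s^{4/3}$,
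$$
\eta+\eta^2(M+d)\lesssim(s^{4/3}+\epsilon s^2+s^{2/3})/n.
$$
Choose $\epsilon$ small and then $s_0$ large. By (13) and (14), $\delta_N\ge s^2/(16C_1n)$ for $n<N\le n+M$. Also $M\asymp ns^2/K^2$, because $ns^2/K^2\ge s^{4/3}$. Summing,
$$
\log\det G_{n+M}-\log\det G_n\gtrsim s^4/K^2.
$$
Finally, $|\cos\{(2i-1)\vartheta\}|\le(2i-1)|\cos\vartheta|$ gives $\sum_{i\le2n}x_{ij}^2\le32n^3x_{1j}^2\le p^5\|x_j\|^2$. By Hadamard's inequality, the left side of the last display is at most $D(T)+5k\log p$. ∎

### D.3 Proof of Proposition 3

The plan is to split the frequencies of $f$ into clusters. Small clusters are kept. Each large cluster is replaced by a piece of a fixed well-conditioned basis, together with a few extra frequencies.

Since $J(f)\le\|f\|^2\le n$, we may assume that $f\ne0$ and that $s^{4/3}\log^3p$ is at most a small constant times $n$. Put
$$
L=2n,\qquad\theta=\tfrac12s^{-1/3},\qquad\Lambda=\frac{\theta L}{10\log p},\qquad\Delta=\lceil\theta\Lambda\rceil,\qquad K=s^{2/3}\log p.
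$$
Then $\Delta\asymp\theta\Lambda\asymp L/K$ and $\Delta<p$.

Reflect $f$ evenly and index the result by $t=0,\dots,L-1$. This gives a sequence
$$
g(t)=\sum_{j=1}^mc_jz_j^t,\qquad m\le2s\le p,\qquad\|g\|^2\le L,
$$
where the $z_j$ are distinct $2p$th roots of unity. Any two such roots are at least $2/p$ apart. Define
$$
\Sigma(z)=\sum_j\frac1{|z-z_j|},\qquad R(z)=\sum_j\frac{c_j}{z-z_j},\qquad\tilde R(z)=\sum_j\frac{c_jz_j^L}{z-z_j}.
$$

*Step 1: a local bound.* We claim that
$$
|R(z)|\lesssim L^{3/2}e^{10\Delta(1-|z|)}\quad\text{if }|z|\le1\text{ and }\Sigma(z)\le\Lambda. \tag{15}
$$
Fix such a $z$. We build a polynomial that vanishes at every $z_j$ and is not too small at $z$, using second-order Butterworth notch filters. Put $v_j=\theta|z-z_j|\le1$ and
$$
h_j(\zeta)=v_j\frac{z_j+\zeta}{z_j-\zeta},\qquad\psi_j=\frac1{1+\sqrt2h_j+h_j^2}.
$$
For every complex $h$,
$$
|1+\sqrt2h+h^2|^2=1+|h|^4+4(\operatorname{Re}h)^2+2\sqrt2(1+|h|^2)\operatorname{Re}h.
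$$
On the unit disc $\operatorname{Re}h_j\ge0$, so $|\psi_j|\le1$ there. At the point $z$, we have $|h_j|\le2\theta\le1$ and $\operatorname{Re}h_j\le2\theta(1-|z|)/|z-z_j|$. Therefore
$$
\sum_j\log|\psi_j(z)|^{-2}\le16m\theta^4+20\theta(1-|z|)\Sigma(z)\le2+20\Delta(1-|z|).
$$

Factoring the quadratic shows that $\psi_j(\zeta)$ is a constant multiple of $(z_j-\zeta)^2/\{(1-\varrho_+\zeta)(1-\varrho_-\zeta)\}$, where
$$
|\varrho_\pm|^2=\frac{1-\sqrt2v_j+v_j^2}{1+\sqrt2v_j+v_j^2}\le e^{-2v_j/3}.
$$
Multiply $\psi_j$ by the two factors $1-(\varrho_\pm\zeta)^{N_j}$, with $N_j=\lceil3v_j^{-1}\log p\rceil$. Each factor is within $1/p$ of one on the disc, and the result is a polynomial of degree at most $2N_j$.

Let $\Psi$ be the product of these polynomials over $j$. Its degree is at most $10\,\Sigma(z)\log p/\theta\le L$, and it vanishes at every $z_j$. Since $m\le p$, it is bounded by a constant on the disc, and $|\Psi(z)|\gtrsim e^{-10\Delta(1-|z|)}$. The polynomial
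$$
P(\zeta)=\frac{\Psi(z)-\Psi(\zeta)}{\Psi(z)(z-\zeta)}=\sum_{t<L}P_t\zeta^t
$$
equals $1/(z-z_j)$ at $z_j$, so $R(z)=\sum_tP_tg(t)$. By Bernstein's inequality, $|P|\lesssim L/|\Psi(z)|$ on the circle. Parseval and Cauchy–Schwarz now give (15).

Apply (15) to the reversed sequence $g(L-1-t)$ at the point $1/z$. There the analogues of $R$ and $\Sigma$ equal $-z\tilde R(z)$ and $|z|\Sigma(z)$. Hence
$$
|\tilde R(z)|\lesssim L^{3/2}e^{10\Delta(|z|-1)}\quad\text{if }1\le|z|\le2\text{ and }\Sigma(z)\le\Lambda/2. \tag{16}
$$

*Step 2: clusters.* Apply Lemma 1 to the $z_j$ at level $\Lambda/2$. The resulting discs $B$ have radii satisfying
$$
\sum_Br_B\lesssim s\log p/\Lambda\lesssim s^{4/3}\log^2p/n.
$$
In particular, $\sum r_B\le\frac18$ and $\Delta\sum r_B\lesssim K$. On $B$ we have $\bigl||z|-1\bigr|\le2r_B$. Put $\ell_B=\log p+\Delta r_B$ and
$$
g_B(t)=\sum_{z_j\in B}c_jz_j^t=\frac1{2\pi\mathrm i}\oint_{\partial B}z^tR(z)\,dz.
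$$
On the part of $\partial B$ outside the unit circle, use the identity
$$
R(z)=z^{-L}\tilde R(z)+\sum_{l<L}g(l)z^{-l-1}.
$$
The last sum is analytic on $B$, so its contour can be moved to the arc of the unit circle inside $B$, where the sum is bounded by $L$. By (15) and (16), there is thus a complex measure $\nu_B$ on $B$ with
$$
g_B(t)=\int z^t\,d\nu_B(z),\qquad\int\max(1,|z|)^L\,d|\nu_B|\le e^{C\ell_B}. \tag{17}
$$
In particular, $|g_B(t)|\le e^{C\ell_B}$ for $0\le t<L$.

Let $m_B$ be the number of $z_j$ in $B$. Call $B$ *light* if $m_B\le s^{1/3}$, and *heavy* otherwise. The Lagrange polynomials for the $z_j$ in $B$ have coefficient vectors of $\ell_1$ norm at most $p^{m_B}$. Pairing them with $g_B$ gives $|c_j|\le p^{m_B}e^{C\ell_B}$. Moreover, there are at most $2s^{2/3}$ heavy discs. Consequently
$$
\sum_{B\text{ light}}\ \sum_{z_j\in B}\log_+|c_j|\lesssim s^{4/3}\log p,\qquad\sum_{B\text{ heavy}}\ell_B\lesssim K. \tag{18}
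$$

*Step 3: interpolation nodes.* Let
$$
I_0=\{\lfloor lp/n\rfloor:0\le l<n\},\qquad Z_0=\{e^{\pm\mathrm i\pi j/p}:j\in I_0\}.
$$
The set $Z_0$ has $L-1$ points. Since $p\ge2n$, it contains no two consecutive $2p$th roots of unity. For each $\Delta$th root of unity, we can therefore choose a $2p$th root outside $Z_0$ within angle $\pi/p$ of it. These choices are distinct because $\Delta<p$. Call them $Z_1$, and put $Z=Z_0\cup Z_1$. Each of $Z_0$, $Z_1$ and $Z$ satisfies the arc condition in Koksma's inequality.

For $|z|=1$, the function $\xi\mapsto\log\max(|z-\xi|,1/p)$ has total variation $O(\log p)$ and mean $O(1/p)$. Its sum over $Z$, or over $Z_0$, is therefore $O(\log p)$. This bounds the numerator of each Lagrange polynomial from above by $p^C$, and its denominator from below by $p^{-C}$. So the Lagrange polynomials of both $Z$ and $Z_0$ are bounded by $p^C$ on the unit circle.

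If $\beta$ is supported on $I_0$, pairing the Lagrange polynomials of $Z_0$ with the reflection of $X\beta$ gives $|\beta_j|\le p^C\|X\beta\|$. Each column in $I_0$ is thus at distance at least $p^{-C}$ from the span of the others. Hence
$$
D(T_0)\lesssim|T_0|\log p\quad\text{for all }T_0\subseteq I_0. \tag{19}
$$

*Step 4: replacing a heavy cluster.* Fix a heavy $B$ and an integer $k\ge1$. Put
$$
b=\max(1,\lfloor\Delta/k\rfloor),\qquad W(x)=\Bigl(b^{-1}\sum_{l=0}^{b-1}x^l\Bigr)^k.
$$
Then $W(1)=1$, $\deg W\le\Delta-1$ and $b\ge\Delta/(2k)$. For $0\le t<L$, the polynomial $\zeta\mapsto\zeta^tW(\zeta/z)$ has degree less than $|Z|$. Interpolating it at $Z$, with Lagrange polynomials $\mathcal L_\xi$, and evaluating at $\zeta=z$ gives
$$
z^t=\sum_{\xi\in Z}\xi^t\,W(\xi/z)\,\mathcal L_\xi(z).
$$
For $z\in B$, we have $|\xi/z|\le e^{4r_B}$ and $|z|\le\frac54$. Summing the geometric series yields
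$$
|W(\xi/z)|\le e^{4\Delta r_B}\min\Bigl\{1,\frac3{b|z-\xi|}\Bigr\}^k.
$$
Here we used $bk\le\Delta$ when $b\ge2$; for $b=1$ the bound is trivial. Also $|\mathcal L_\xi(z)|\le p^C\max(1,|z|)^{L+\Delta}$. Substituting in (17) gives $g_B(t)=\sum_{\xi\in Z}c_{B,\xi}\xi^t$, where
$$
|c_{B,\xi}|\le e^{C_2\ell_B}\min\Bigl\{1,\frac3{b\operatorname{dist}(\xi,B)}\Bigr\}^k
$$
and $C_2$ does not depend on $k$.

Choose $k=\lceil(C_2+5)\ell_B\rceil$, and discard the nodes with $\operatorname{dist}(\xi,B)>9/b$. Each discarded coefficient is at most $p^{-5}$. The remaining nodes lie on an arc of length $O(r_B+k/\Delta)=O(\ell_B/\Delta)$. This arc contains $O(\ell_BL/\Delta)=O(K\ell_B)$ points of $Z_0$ and $O(\ell_B)$ points of $Z_1$.

*Step 5: the final model.* Sum over the discs. At most $2p^2$ terms were discarded, so $g$ is within $2p^{-3}$, uniformly in $0\le t<L$, of an exponential sum. By (18), this sum consists of:

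- $O(K^2)$ terms with nodes in $Z_0$;
- $O(K)$ terms with nodes in $Z_1$, whose coefficients are at most $e^{CK}$ in modulus;
- the at most $2s$ original terms from the light discs.

Average over the reflection $t\mapsto L-1-t$ and take real parts. This leaves $g$ unchanged and does not increase the uniform error. It turns each term into a real multiple of a reflected column of (5), with no larger coefficient; a term with node $-1$ becomes zero. Thus $\|f-X\beta'\|\le1$ for some $\beta'$ supported on $T_0\cup T_1$, where $T_0\subseteq I_0$ and
$$
|T_0|\lesssim K^2,\qquad|T_1|\lesssim s+K,\qquad\sum_{j\in T_1}\log_+|\beta'_j|\lesssim K^2.
$$
Lemma 2 and (19) give a configuration $T$ with $\|f-P_Tf\|\le2$, $|T|\lesssim K^2$ and $D(T)\lesssim K^2\log p$. Hence $J(f)\lesssim K^2\log p=s^{4/3}\log^3p$. ∎

### D.4 Proofs of Theorems 3 and 4

The upper bounds in both theorems follow from (3) and Proposition 3.

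For the lower bounds in Theorem 3, take $f=\sqrt b\,u$, with $u$ from Proposition 2. Then $f\in\mathcal F_s$ and $J(f)\le b$. If $\|X\beta-f\|^2\le b/4$, then $\|u-P_Su\|\le\frac12$. Either $|S|\log p>s^{4/3}$, or Proposition 2 applies with $K=s^{4/3}$. In both cases $|S|\log p+D(S)\gtrsim s^{4/3}$. Markov's inequality and (3) give the stated probability bound. When $b$ is a small constant multiple of $s^{4/3}$ and $s_0$ is large, that probability is at most $\frac12$, so $\mathcal R(f)\ge b/8$.

For Theorem 4, take $f=\sqrt n\,u$ and $K=s^{4/3}/\log^2p$, which lies in $[s,s^{4/3}]$ for large $n$. If $|S|\log p\le K$, Proposition 2 shows that either
$$
\|X\beta-f\|^2>n/4\qquad\text{or}\qquad D(S)+5|S|\log p\gtrsim s^{4/3}\log^4p.
$$
By (3), Proposition 3 and Markov's inequality,
$$
\mathsf E_f\,q^n(|S|\log p\le K)\lesssim\frac{s^{4/3}\log^3p}n+\frac1{\log p}\to0.\qquad∎
$$
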